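# Settling Times of First-Order Methods for Noiseless Gaussian Least Squares on a Square Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a first-order algorithm can locate the minimizer of a streaming least-squares cost in $n$ unknowns. The cost is formed from the latest $n$ data points, the regressors are independent isotropic Gaussians, and the labels are noiseless. We consider randomized algorithms that start with no knowledge of the data in the window, see every point that enters or leaves it, and make a fixed number $q$ of value and gradient evaluations per sample. For $\ln n\ll\ln(1/\epsilon)\ll n$, the least number of samples needed to reach error $\epsilon$ is $(2+o(1))\sqrt{n\ln(1/\epsilon)/q}$. If the cost is frozen, order $n$ evaluations are necessary. The heavy-ball method with momentum $1-K/\sqrt n$, for a large constant $K$, is within a factor $O(\sqrt{\ln(1/\epsilon)})$ of the optimum. Gradient descent with a small fixed step has a time constant of order $n^{2/3}$. Over horizons $n^{2/3}\ln n\ll T\ll n$ we find its exact rate, which is given by a zero of the derivative of the Airy function.

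## I. Introduction

In real-time estimation and learning, data often arrive too quickly for each cost to be minimized before the next one replaces it. Rostami, Moradian and Kia [1] address this with first-order algorithms that use the change of the cost over time; see also [2]. Their learning example, taken from [3], is a least-squares problem with 50 unknowns and a sliding window of 50 points, whose solution occasionally jumps. They report that gradient descent beats accelerated methods on this example, and that their own algorithm beats every method tested. This paper asks how much room for improvement such a problem leaves.

Consider regressors $a_s\in\mathbb R^n$ with labels $y_s=a_s^\top x^\star$. At sampling time $t_k$, the cost is

$$f(x,t_k)=\frac12\sum_{s=k-n+1}^{k}(a_s^\top x-y_s)^2=\frac12(x-x^\star)^\top H_k(x-x^\star),\tag{1}$$

where $H_k=\sum_{s=k-n+1}^k a_sa_s^\top$. This is the cost between jumps, once the old labels have left the window. We count the samples needed to find $x^\star$ to a given accuracy.

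The simplest approach is to freeze the cost and apply a static solver. For Gaussian regressors, however, the condition number of $H_k$ is typically of order $n^2$ [4]. The contraction factor in the bounds of [1] then corresponds to a time constant of order at least $n^2$, and static acceleration gives order $n$.

Lower bounds for a fixed quadratic are well developed. Braverman, Hazan, Simchowitz and Woodworth [5] used square Wishart matrices to show that nearly $n$ gradients can be necessary. Dereziński, Epperly and Meyer [6] and Shamir [7] obtained the optimal dependence on condition number and accuracy for randomized algorithms. For a changing cost, Madden, Becker and Dall'Anese [8] proved a tracking lower bound, and matched it by freezing the cost for long periods. Their bound is proportional to the drift of the minimizer, so it vanishes for (1). Work on momentum adaptive filters [9] and on memory-limited regression [10] processes one data point at a time. We know of no earlier sharp bounds for the overlapping windows in (1).

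We show that, for Gaussian data, the motion of the window makes the problem much easier. We prove a lower bound for all randomized first-order algorithms that start without knowledge of the window, and attain it with its leading constant. We then analyze two methods with $O(n)$ memory. Gradient descent has a time constant of order $n^{2/3}$, and suitably damped momentum reduces this to order $\sqrt n$.

The lower bound builds on the adaptive Gaussian conditioning used in [5]. The additional ingredient is a prior under which the posterior of $x^\star$ stays explicit as the window moves. The analysis of the two simple methods uses the standard leave-one-out argument for resolvents (see, e.g., [11]) and a modified energy in the spirit of hypocoercivity [12]. The Cauchy kernel that appears there also occurs in the study of eigenvector overlaps [13].

## II. Preliminaries

This section gives the notation, the data model, and an estimate of how the Hessian changes in one sample.

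### A. Notation

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$. Limits are as $n\to\infty$, and $u\ll v$ means $u/v\to0$. Positive constants $c,C$ may depend on parameters declared fixed, and $u\asymp v$ means $cv\le u\le Cv$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$. Our estimates of this kind are uniform, so polynomially many of them hold together.

Let $Z$ be a $p\times r$ standard Gaussian matrix with $p\ge r$, let $g$ be a standard Gaussian vector, and let $B\succeq0$ be deterministic. Each of the following holds with probability at least $1-2e^{-t^2/2}$ [14], [15]:

$$\sqrt p-\sqrt r-t\le\sigma_{\min}(Z)\le\|Z\|\le\sqrt p+\sqrt r+t,\tag{2}$$

$$\|B^{1/2}Z\|\le\sqrt{\operatorname{tr}B}+\sqrt r+t\qquad\text{if }B\preceq I.\tag{3}$$

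With probability at least $1-2e^{-t}$ [16],

$$|g^\top Bg-\operatorname{tr}B|\le2\|B\|_F\sqrt t+2\|B\|t.\tag{4}$$

### B. Assumptions on the streaming cost

**Assumption 1** (Data model). The cost is (1), and the regressors $a_s$, $s\in\mathbb Z$, are independent with law $\mathcal N(0,I/n)$. □

The law of the data is not specified in [1], so this model is our choice. By (2), $\|H_k\|\le5$ w.o.p.

For $0\le k\le n$, let $\mathcal F_k$ be generated by $H_0$, the departed regressors $a_{1-n},\dots,a_{k-n}$, and the new regressors $a_1,\dots,a_k$. Then $H_0,\dots,H_k$ are $\mathcal F_k$-measurable. So is

$$S_k=\sum_{s=k-n+1}^{0}a_sa_s^\top\preceq H_k,$$

the contribution of the initial regressors that remain in the window.

**Lemma II.1** (Change of the resolvent across one sample). *Let Assumption 1 hold. Let $n^{-1/2}\le b\le n^{-1/4}$, $R_k=(H_k+b^2I)^{-1}$ and $0\le k\le n/2$, and let $z$ be an $\mathcal F_k$-measurable vector. There are $\mathcal F_{k+1}$-measurable variables $X,Y\ge0$ such that, w.o.p.,*

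$$nb\,z^\top(R_{k+1}-R_k)z=\frac{nX}{n-k}\,z^\top R_kS_kR_kz-Yb^2\|R_kz\|^2+O(n^{-1/6})\,z^\top R_kz.\tag{5}$$

*Given $\mathcal F_k$, both $X$ and $Y$ have mean $1$, and $e^{X/4}$ and $e^{Y/4}$ have mean at most $\sqrt2$. Moreover, w.o.p.,*

$$b^2\|R_k(H_k-S_k)R_k\|\le C(b+k/n).\tag{6}$$

*Proof.* Fix a window with Hessian $H$ and resolvent $R$. Let $R^{(s)}$ be the resolvent with $a_s$ removed, and put

$$h_s=b(1+a_s^\top R^{(s)}a_s),\qquad\nu=\frac bn\operatorname{tr}R.$$

Interlacing gives $0\le\operatorname{tr}R^{(s)}-\operatorname{tr}R\le b^{-2}$. Also $\|R^{(s)}\|\le b^{-2}$ and $\|R^{(s)}\|_F^2\le b^{-2}\operatorname{tr}R^{(s)}$. Hence (4) with $t=n^{1/10}$ gives, w.o.p.,

$$h_s=\nu+O\big(n^{-1/5}(1+\nu)\big)$$

for all $s$ in the window. The Sherman–Morrison formula gives $b/h_s=1-a_s^\top Ra_s$. Summing over the $n$ regressors yields $\sum_sb/h_s=n-\operatorname{tr}HR=b^2\operatorname{tr}R$, so the average of $1/h_s$ is $\nu$. Thus $1/\nu$ lies between the smallest and largest $h_s$, and $|1/\nu-\nu|\le Cn^{-1/5}(1+\nu)$. It follows that

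$$\nu=1+O(n^{-1/5}),\qquad h_s=1+O(n^{-1/5}).\tag{7}$$

Now let $o=a_{k-n+1}$ be the leaving regressor, $a=a_{k+1}$ the entering one, and $R'=(H_k-oo^\top+b^2I)^{-1}$. Two applications of Sherman–Morrison give

$$z^\top(R_{k+1}-R_k)z=\frac hb(o^\top R_kz)^2-\frac b{h'}(a^\top R'z)^2,\tag{8}$$

where $h=b(1+o^\top R'o)$ and $h'=b(1+a^\top R'a)$ both satisfy (7). Define $X$ and $Y$ by

$$(o^\top R_kz)^2=\frac X{n-k}z^\top R_kS_kR_kz,\qquad(a^\top R'z)^2=\frac Yn\|R'z\|^2,$$

with value $1$ in the degenerate cases.

Given $\mathcal F_k$ and $o$, the variable $Y$ is $\chi_1^2$. Given $\mathcal F_k$, the matrix of the $n-k$ surviving initial rows is invariant in law under left rotations. So $X$ has the law of $(n-k)u_1^2$, with $u$ uniform on the unit sphere of $\mathbb R^{n-k}$. This is a conditional expectation of a $\chi_1^2$ variable, so Jensen's inequality gives the moment bound. In particular, $X,Y\le\ln^2n$ w.o.p.

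Since $R'-R_k=R'oo^\top R_k$ and $\|R'o\|^2\le b^{-2}o^\top R'o\le2b^{-3}$, we have

$$b^2\|R'z-R_kz\|^2\le\frac{4X}{nb}z^\top R_kz.$$

Both $b^2\|R_kz\|^2$ and $z^\top R_kS_kR_kz$ are at most $z^\top R_kz$. Substitution in (8) proves (5).

For (6), let $G$ be the square matrix of regressors in window $k$, and let $B=b^2(GG^\top+b^2I)^{-1}$. Then $b^2GR_k^2G^\top\preceq B\preceq I$, and $\operatorname{tr}B=nb\nu\le2nb$ w.o.p. The left side of (6) is therefore at most the norm of the $k\times k$ block of $B$ indexed by the new rows. By rotational invariance, this block has the law of $U^\top BU$, where $U=Z(Z^\top Z)^{-1/2}$ and $Z$ is an independent $n\times k$ standard Gaussian matrix. Apply (2) and (3) with $t=\ln n$. ∎

Call $(\zeta_k)$ a *noise sequence* if each $\zeta_k$ is a linear combination of boundedly many variables $X-1$ and $Y-1$ from the lemma, with uniformly bounded $\mathcal F_k$-measurable coefficients. For every fixed $\eta>0$, w.o.p.,

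$$\Big|\sum_{k\in\mathcal I}\zeta_k\Big|\le\eta|\mathcal I|+\ln^2n\quad\text{for all integer intervals }\mathcal I\subseteq[0,n/2].\tag{9}$$

Indeed, $\mathbb E[e^{\pm s\zeta_k}\mid\mathcal F_k]\le e^{Cs^2}\le e^{\eta s}$ for a small fixed $s>0$, and Markov's inequality applies. In our applications the coefficients are set to zero when $\|H_k\|>5$.

## III. Objective statement

To cover methods that exploit the variation of the cost, we give the algorithm that variation in full.

**Assumption 2** (Available information). The algorithm starts at sample $0$, knowing the law of the regressors but not their values. At each sample $k\ge1$ it is shown the entering pair $(a_k,y_k)$ and the leaving pair $(a_{k-n},y_{k-n})$. An *evaluation* at sample $k$ returns $f(x,t_k)$ and $\nabla_xf(x,t_k)$ at a point $x$ of its choice. Memory, computation and randomization are unrestricted, and all decisions are measurable. □

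Such an algorithm knows the entire function $f(\cdot,t_k)-f(\cdot,t_{k-1})$. Algorithm 2 of [1] belongs to this class, with two evaluations per sample.

Let $T^\star(n,q,\epsilon)$ be the least $T$ for which some algorithm, with $q$ evaluations per sample, outputs $\hat x$ at sample $T$ such that

$$\Pr(\|\hat x-x^\star\|\le\epsilon)\ge\tfrac12\quad\text{for every fixed }x^\star\text{ with }\|x^\star\|\le2.$$

Our first objective is to find $T^\star$. Our second is to compare it with the heavy-ball method [17],

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla_xf(x_k,t_k),\qquad\beta=1-\gamma.\tag{10}$$

This method uses one gradient per sample and never looks at individual data points. The case $\gamma=1$ is gradient descent. We write $e_k=x_k-x^\star$ and $v_k=x_k-x_{k-1}$, and let $\Phi_k$ be the linear map $(e_0,v_0)\mapsto(e_k,v_k)$.

## IV. A lower bound for first-order algorithms

We show that an evaluation made at sample $k$ is worth a factor of at most about $1+k/n$ in squared error. The following lemma describes what is learned from a partly known Gaussian row.

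**Lemma IV.1** (Completing a row). *Let $\theta$ have density $\pi$ on an affine space $\mathcal A\subseteq\mathbb R^n$. Let $V$ be a subspace with $\dim\mathcal A>\dim V+1$, and put $\sigma(\theta)=\operatorname{dist}(\theta,V)$. Fix $w\in V$ and $r\in\mathbb R$. Given $\theta$, let $g$ be a standard Gaussian vector conditioned on $\Pi_Vg=w$ and $g^\top\theta=r$. Then, given $g$, the density of $\theta$ on $\mathcal A\cap\{g^\top\theta=r\}$ is proportional to*

$$\pi(\theta)\,\sigma(\theta)\exp\Big(\frac{(r-w^\top\theta)^2}{2\sigma(\theta)^2}\Big).\tag{11}$$

*Proof.* Write $g=w+h$ with $h\in V^\perp$, and let $F(\theta,h)=(w+h)^\top\theta-r$ on $\mathcal A\times V^\perp$. Almost surely $\|\nabla_hF\|=\sigma(\theta)>0$. Also $\nabla_\theta F\ne0$ almost surely, because $\mathcal A$ has a direction outside $V+\mathbb R\theta$.

Let $\varsigma$ be surface measure on $\{F=0\}$ divided by $\|\nabla F\|$. By the coarea formula, $\varsigma$ equals $d\theta$ times Lebesgue measure on the fibre over $\theta$, divided by $\|\nabla_hF\|$. It also equals $dh$ times Lebesgue measure on the fibre over $h$, divided by $\|\nabla_\theta F\|$.

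In the first description, the Gaussian density of $h$ integrates over the fibre to $(2\pi)^{-1/2}\sigma^{-1}\exp(-(r-w^\top\theta)^2/2\sigma^2)$. So the density of $(\theta,h)$ with respect to $\varsigma$ is proportional to (11) times $e^{-\|h\|^2/2}$. The second description gives the claim, since $\nabla_\theta F$ does not depend on $\theta$. ∎

**Theorem IV.1** (Limit of first-order information). *Let Assumptions 1 and 2 hold, and let $x^\star\sim\mathcal N(0,I/n)$ be independent of the regressors. Fix $\xi\in(0,1/10]$. Suppose an algorithm makes $N$ evaluations at prescribed samples $0\le k_1\le\dots\le k_N\le T$ and outputs $\hat x$ at sample $T$, where $N+2T\le\xi n$. Then, with probability $1-o(1)$ uniformly over such algorithms,*

$$\|\hat x-x^\star\|^2\ge n^{-12}\exp\Big(-\frac{1+4\xi}n\sum_{j=1}^Nk_j\Big).\tag{12}$$

*Proof.* Rescale the regressors to be standard Gaussian, and write $\theta$ for the minimizer. In Steps 1–3 we condition on the algorithm's random seed and use an auxiliary prior. Step 4 returns to the stated one.

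*Step 1: the auxiliary prior.* Let $G_0$ be the $(n+2)\times n$ matrix with rows $a_{-n-1},\dots,a_0$. These are the initial window and two extra rows. Let $\mathbb Q$ be the probability law with density proportional to $e^{-\|G_0\theta\|^2/2}$, relative to the Gaussian law of the regressors and Lebesgue measure in $\theta$. Step 4 shows that it can be normalized.

Given $y=G_0\theta$, the density of $\theta$ is proportional to

$$\|\theta\|^{-(n+2)}\exp(-\|y\|^2/2\|\theta\|^2).$$

Given $y$ and $\theta$, the matrix $G_0$ is Gaussian conditioned on $G_0\theta=y$.

*Step 2: the posterior.* At sample $k$, let $G$ have rows $a_{-n-1},\dots,a_k$, and let $y=G\theta$. We maintain subspaces $V\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^{n+2+k}$ with $y\in U$ and $GV\subseteq U$. We reveal $y$, and $G^\top u$ for every $u\in U$.

The space $V$ will contain all evaluation points. The space $U$ will contain the coordinate vectors of the extra, departed and new rows. This reveals at least as much as Assumption 2 does. Indeed, for $x\in V$ the residual $Gx-y$ is known and lies in $U$, and it stays in $U$ when its entries outside the current window are set to zero.

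Put $\mathcal A=\{\theta':\Pi_U(G\theta'-y)=0\}$, $p=\dim U^\perp$ and $\sigma=\operatorname{dist}(\theta,V)$. We claim that, given everything revealed:

- **(a)** $\theta$ has density proportional to $\sigma^{-p}$ on $\mathcal A$, and $\dim\mathcal A=n-\dim U$;
- **(b)** given also $\theta$, the vectors $G^\top u$, for $u$ in an orthonormal basis of $U^\perp$, are independent standard Gaussians on $(V+\mathbb R\theta)^\perp$.

Start with $V=\{0\}$ and $U=\mathbb Ry$. Lemma IV.1 with $w=0$ and $r=\|y\|$ gives (a), and Gaussian conditioning gives (b). There are then three operations.

*A new row arrives.* Append its coordinate to $U$. The row is independent of $\theta$, so its label simply restricts the density to a hyperplane. The value of $p$ is unchanged.

*An extra or departing row is exposed.* Choose a unit vector $u\in U^\perp$ such that $U+\mathbb Ru$ contains the row's coordinate vector. Reveal $G^\top u$ and add $u$ to $U$. Lemma IV.1 with $w=0$ and $r=0$ changes the density to $\sigma^{-(p-1)}$. The other vectors in (b) are unaffected.

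*An evaluation is made.* Choose a unit vector $v\perp V$ such that $V'=V+\mathbb Rv$ contains the evaluation point. Let $\sigma'=\operatorname{dist}(\theta,V')$, so that $\sigma'^2=\sigma^2-(v^\top\theta)^2$.

First reveal $u=\Pi_{U^\perp}Gv$. By (b), given $\theta$ it has law $\mathcal N(0,(\sigma'/\sigma)^2I_p)$. Bayes' rule changes the density to one proportional to

$$\sigma'^{-p}\exp\big(-\|u\|^2(v^\top\theta)^2/2\sigma'^2\big).$$

Next reveal $G^\top u/\|u\|$ and add $u$ to $U$. Lemma IV.1 applies with $V'$, $w=\|u\|v$ and $r=0$. The exponentials cancel, leaving $\sigma'^{-(p-1)}$. The remaining vectors in (b) have been conditioned only to be orthogonal to $v$, so (b) holds with $V'$. This proves the claim.

*Step 3: the progress of one evaluation.* Count the output as evaluation $N+1$, with $k_{N+1}=T$. Just before evaluation $j$, the dimension $d=\dim\mathcal A$ satisfies

$$d\ge(1-\xi)n-3,\qquad p=d+k_j+2.$$

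The density in (a) is integrable. Hence $\Pi_{V^\perp}$ is injective on $\mathcal A$, and its image avoids the origin. Let $\vartheta$ be the point of that image closest to the origin. Then (a) is a multivariate Student law:

$$\Pi_{V^\perp}\theta\overset d=\vartheta+\|\vartheta\|\,g/\chi.$$

Here $g$ is standard Gaussian on the $d$-dimensional direction space of the image, which is orthogonal to $\vartheta$, and $\chi^2\sim\chi^2_{k_j+2}$ is independent of $g$.

Let $g_1$ be the coordinate of $g$ along the projection of $v$ on that space, or any coordinate if the projection vanishes. By Cauchy–Schwarz, $(v^\top\theta)^2/\sigma^2\le(\chi^2+g_1^2)/(\chi^2+\|g\|^2)$. Therefore

$$\frac{\sigma^2}{\sigma'^2}\le1+\frac{\chi^2+g_1^2}{\|g\|^2-g_1^2}.$$

The numerator is $\chi^2_{k_j+3}$ and the denominator is $\chi^2_{d-1}$. Apply (4) with $t=3\ln n$. For large $n$, outside an event of $\mathbb Q$-probability at most $n^{-2}$, every numerator is at most $(1+\xi)(k_j+3)+2t/\xi$ and every denominator is at least $(1-2\xi)n$.

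Initially $\sigma=\|\theta\|$, and at the end $\sigma\le\|\hat x-\theta\|$. Multiplying the $N+1\le\xi n+1$ ratios gives

$$\|\hat x-\theta\|^2\ge\|\theta\|^2n^{-8}\exp\Big(-\frac{1+4\xi}n\sum_{j=1}^Nk_j\Big).\tag{13}$$

*Step 4: return to an independent minimizer.* Let $\mathbb P$ be the law under which the regressors are standard Gaussian and, given them, $\theta\sim\mathcal N(0,(G_0^\top G_0)^{-1})$. Then $d\mathbb Q/d\mathbb P$ is proportional to $1/D$, where $D=\det(G_0^\top G_0)^{1/2}$.

Under $\mathbb P$, the variable $D$ is a product of independent variables $\chi_3,\dots,\chi_{n+2}$, and $\mathbb E\|\theta\|^2=\mathbb E\operatorname{tr}(G_0^\top G_0)^{-1}=n$ [18]. Hence

$$\mathbb E[D]\,\mathbb E[D^{-1}]=\frac{\Gamma((n+3)/2)}{\Gamma(3/2)\,\Gamma((n+2)/2)}=O(\sqrt n).$$

By Cauchy–Schwarz, $\mathbb P(\mathcal E)^2\le C\sqrt n\,\mathbb Q(\mathcal E)$ for every event $\mathcal E$. So (13) holds with $\mathbb P$-probability $1-o(1)$, for every algorithm. By (2) and (4), $\|\theta\|\ge1/4$ with $\mathbb P$-probability $1-o(1)$.

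Finally, draw $z\sim\mathcal N(0,n^2I)$ independently. Knowing $z$, one can simulate any algorithm on the instance with minimizer $\theta+z$ from the instance with minimizer $\theta$, with the same error. Thus (13) bounds that error too.

The joint law of the regressors and $\theta+z$ is within total variation $\mathbb E\|\theta\|/(2n)=o(1)$ of the law with an independent $\mathcal N(0,n^2I)$ minimizer. Dividing all lengths by $n^{3/2}$ gives (12). ∎

**Remark IV.1** (The price of freezing). Take $T=0$. An algorithm that makes at most $n/10$ evaluations of the initial cost alone has error at least $n^{-6}$ with probability $1-o(1)$.

## V. First-order algorithms

Our first algorithm keeps the data that leave the window. This turns the square system into an overdetermined one, whose conditioning improves with time.

> **Algorithm 1** (Chebyshev iteration with retained data)
>
> 1. Choose a number of stages $J$ and a stage length $\tau$. Set $x=0$ and store all entering and leaving pairs.
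> 2. For $j=1,\dots,J-1$, let $F_j(x)=\frac12\sum_{s=1-n}^{j\tau}(a_s^\top x-y_s)^2$.
> 3. During samples $j\tau,\dots,(j+1)\tau-1$, update $x$ by $q\tau$ Chebyshev steps on $F_j$.
> 4. Output $x$ at sample $T=J\tau$.

A gradient of $F_j$ costs one evaluation: add the departed terms to the current gradient, and subtract the terms that arrived after sample $j\tau$.

**Theorem V.1** (Optimal settling time). *Let Assumptions 1 and 2 hold, let $q\ge1$ be fixed, and let $\ln n\ll\ln(1/\epsilon)\ll n$. Then*

$$T^\star(n,q,\epsilon)=(2+o(1))\sqrt{\frac{n\ln(1/\epsilon)}q}.\tag{14}$$

*Proof.* Let $T_0=\sqrt{n\ln(1/\epsilon)/q}$, so that $\sqrt n\ll T_0\ll n$. Fix $\eta\in(0,1)$.

Suppose $T\le(2-\eta)T_0$. Then $\sum_jk_j\le qT(T+1)/2$. For small fixed $\xi$ and large $n$, the right side of (12) exceeds $\epsilon^2$. The Gaussian minimizer has norm at most $2$ with probability $1-o(1)$, so $T^\star>(2-\eta)T_0$.

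For the converse, fix $J$ and put $\tau=\lceil(2+\eta)T_0/J\rceil$. Apply (2) with $t=(\tau/\sqrt n)^{1/2}$. With probability $1-o(1)$, the square roots of the eigenvalues of each $\nabla^2F_j$ lie in a known interval

$$\Big[(1-o(1))\frac{j\tau}{2n},\ 2+o(1)\Big].$$

If these square roots lie in $[s_-,s_+]$, then $r$ Chebyshev steps multiply the error norm by at most $2e^{-2rs_-/s_+}$ [19]. Multiplying over the stages gives

$$\|\hat x-x^\star\|\le2^J\exp\Big(-(1-o(1))\Big(1-\frac1J\Big)\frac{qT^2}{4n}\Big).$$

This is at most $\epsilon$ when $J$ is large enough in terms of $\eta$ and $n$ is large. ∎

**Remark V.1** (Gradients alone). For fixed $q\ge4$, the order in (14) is attainable without seeing any data point. At every sample, evaluate the gradient at $0$ and at the columns of a fixed $W\in\mathbb R^{n\times2}$ of rank two. Differences give $\Delta x^\star$ and $\Delta W$, where $\Delta=H_k-H_{k-1}$. Almost surely $\Delta=\Delta W(W^\top\Delta W)^{-1}W^\top\Delta$. One can therefore replace $F_j$ by $f(\cdot,t_0)+f(\cdot,t_{j\tau})$, whose Hessian lies between $\nabla^2F_j$ and $2\nabla^2F_j$.

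Algorithm 1 stores $O(T)$ vectors. The next result shows that two vectors suffice for a time constant of order $\sqrt n$.

**Theorem V.2** (Convergence analysis of the heavy-ball method). *Let Assumption 1 hold and fix $\alpha\in(0,1/5]$. There are constants $K,c,C>0$ such that, for any choice of $\gamma\in[K/\sqrt n,1]$, w.o.p.,*

$$\|\Phi_k\|\le Cn\exp\Big(-\frac{ck}{(\gamma n^2)^{1/3}}\Big)\qquad\text{for all }0\le k\le n^2.\tag{15}$$

*Proof.* Consider scalar components $(e,v)$ along an eigenvector of $H_k$ with eigenvalue $\lambda\in[0,5]$. Put $\ell=\alpha\lambda\le1$. One step gives $v_+=\beta v-\ell e$ and $e_+=e+v_+$. Define

$$Q_0=v^2+(\gamma e+\beta v)^2,\qquad Q_1=(1+\beta)\alpha e(e-v),\qquad L_\lambda=Q_0+\lambda Q_1.$$

Using $\gamma^2e^2\le2Q_0$ and $|ev|\le\frac34e^2+\frac13v^2$, we obtain

$$Q_0\asymp v^2+\gamma^2e^2,\qquad L_\lambda\asymp v^2+(\gamma^2+\lambda)e^2.$$

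Direct expansion gives

$$\begin{aligned}L_\lambda(e,v)-L_\lambda(e_+,v_+)&=\gamma\big[(1+\beta)v^2-\gamma\ell ev+\ell(2-\ell)e^2\big]\\&\ge\tfrac\gamma2(v^2+\ell e^2)\ge c_1\gamma(v_+^2+\lambda e_+^2).\end{aligned}\tag{16}$$

Set $b=(K_0\gamma/n)^{1/3}$, where $K_0\ge1$ is chosen below, and take $K=\sqrt{27K_0}$. Then $b\le\gamma/3$, and $b$ is in the range of Lemma II.1 for large $n$. Since $|Q_1|\le e^2+v^2$, we have $b^2|Q_1|\le Q_0/3$. Thus $\widetilde Q=Q_0-b^2Q_1$ is comparable to $Q_0$, and is a sum of two squares of linear forms.

For vectors $e,v$, expanded in an eigenbasis of $H$, define

$$\mathcal V(H;e,v)=\sum_i\frac{L_{\lambda_i}(e^i,v^i)}{\lambda_i+b^2}=\sum_iQ_1(e^i,v^i)+\sum_i\frac{\widetilde Q(e^i,v^i)}{\lambda_i+b^2}.$$

The first sum on the right does not depend on $H$. The second is $z_1^\top Rz_1+z_2^\top Rz_2$, where $R=(H+b^2I)^{-1}$ and $z_1,z_2$ are fixed linear combinations of $e$ and $v$.

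Put $\mathcal V_k=\mathcal V(H_k;e_k,v_k)$ and $\mathcal V_k'=\mathcal V(H_k;e_{k+1},v_{k+1})\le\mathcal V_k$. The pair $(e_{k+1},v_{k+1})$ is $\mathcal F_k$-measurable, and $\frac n{n-k}S_k\preceq2H_k$ for $k\le n/2$. Hence (5) gives, w.o.p.,

$$nb(\mathcal V_{k+1}-\mathcal V_k')\le\sum_i\frac{(2\lambda_i-b^2)\widetilde Q(e_{k+1}^i,v_{k+1}^i)}{(\lambda_i+b^2)^2}+(\zeta_k+o(1))\mathcal V_k\tag{17}$$

for a noise sequence $(\zeta_k)$.

For large $K_0$ we have the scalar inequality

$$\frac{c_1nb\gamma}2(v^2+\lambda e^2)-\frac{2\lambda-b^2}{\lambda+b^2}\widetilde Q\ge cL_\lambda.\tag{18}$$

To see this, note that $nb\gamma=K_0\gamma^2/b^2$, while

$$\frac{2\lambda\widetilde Q}{\lambda+b^2}\le C_1\frac{\gamma^2}{b^2}(v^2+\lambda e^2)$$

with $C_1$ independent of $K_0$. Choose $c_1K_0/2\ge C_1+2$. The left side of (18) is then at least

$$v^2+\lambda e^2+c\gamma^2e^2\Big(\frac\lambda{b^2}+\frac{b^2}{\lambda+b^2}\Big),$$

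and the last bracket is at least $1$.

By (16) and (18), the sum in (17) is at most $\frac{nb}2(\mathcal V_k-\mathcal V_k')-c\mathcal V_k'$. Therefore

$$\mathcal V_{k+1}\le\Big(1+\frac{-c+\zeta_k+o(1)}{nb}\Big)\mathcal V_k.$$

By (9), w.o.p., $\mathcal V_k\le2\mathcal V_0e^{-ck/(2nb)}$ for all $k\le n/2$.

The form $\mathcal V$ lies between $c$ and $Cn$ times $\|e\|^2+\|v\|^2$. Applying the bound to the $2n$ standard basis initial conditions proves (15) for $k\le n/2$. For larger $k$, split time into blocks of length $\lfloor n/2\rfloor$, and use stationarity and a union bound. Each full block has norm at most $Cne^{-c/b}$. Since $1/b\ge n^{1/4}$, its prefactor is absorbed by decreasing $c$. ∎

**Remark V.2** (Static tuning is slower than gradient descent). Each step of (10) has determinant $\beta^n$ on $\mathbb R^{2n}$, so $\|\Phi_k\|\ge\beta^{k/2}$. The usual tuning for a condition number of order $n^2$ has $\gamma\asymp1/n$. It therefore needs $\Omega(n)$ samples before $\|\Phi_k\|\le1/2$. By (15), gradient descent needs $O(n^{2/3}\ln n)$, and $\gamma=K/\sqrt n$ needs $O(\sqrt n\ln n)$.

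For gradient descent we can find the rate exactly. Let $-\Lambda$ be the largest zero of $\operatorname{Ai}'$, so that $\Lambda=1.0187\ldots$, and put

$$F(t)=\operatorname{Ai}(t-\Lambda),\qquad\psi(\omega)=\int_0^\infty F(t)\cos(\omega t)\,dt.$$

Then $F''=(t-\Lambda)F$ and $F'(0)=0$, and $F$ and its derivatives decay faster than every exponential. We use the known fact that the continuous function $\psi$, which is the ground state of $\sqrt{-d^2/d\omega^2}+\omega^2$, is strictly positive [20].

**Theorem V.3** (Exact rate of gradient descent). *Let Assumption 1 hold, fix $\alpha\in(0,1/5]$, and put $\mu=(2\alpha/n^2)^{1/3}$. Let $n^{2/3}\ln n\ll T\ll n$ and $\Gamma_T=(I-\alpha H_{T-1})\cdots(I-\alpha H_0)$. Then, for every deterministic unit vector $e_0$,*

$$\frac{\ln\|\Gamma_T\|^2}{\mu T}\to-\Lambda\qquad\text{and}\qquad\frac{\ln\|\Gamma_Te_0\|^2}{\mu T}\to-\Lambda\tag{19}$$

*in probability.*

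*Proof.* Fix $\eta\in(0,1/2]$ and put $\kappa=\frac\eta4\min_{[0,3]}\psi>0$.

*Step 1: a test function made of resolvents.* For integers $j\ge1$, define

$$P_j(\omega)=\frac j{\omega^2+j^2},\qquad\mathcal LP_j(\omega)=\frac{\omega^2-j^2}{(\omega^2+j^2)^2},$$

and extend $\mathcal L$ linearly. These are the cosine transforms of $e^{-jt}$ and $-te^{-jt}$.

The function $u\mapsto F(-\ln u)/u$ extends to $C^2[0,1]$, where polynomials are dense. So some finite sum $\widetilde F(t)=\sum_{j\ge1}c_je^{-jt}$ approximates $F$ and its first two derivatives within any prescribed multiple of $e^{-t}$. A small change of $c_1$ makes $\widetilde F'(0)=0$.

Put $\varphi=\sum_jc_jP_j$. Integrating by parts twice gives

$$\mathcal L\varphi-\omega^2\varphi+\Lambda\varphi=\int_0^\infty\big(\widetilde F''-(t-\Lambda)\widetilde F\big)\cos(\omega t)\,dt.$$

We can therefore arrange that, for all $\omega$,

$$|\varphi-\psi|\le\kappa/3,\qquad|\mathcal L\varphi-\omega^2\varphi+\Lambda\varphi|\le\kappa/3.\tag{20}$$

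The function $\omega^2\mathcal L\varphi$ is bounded. So is $\omega^4\varphi$, because $\sum_jjc_j=0$.

*Step 2: its evolution.* Let $e_0$ be any $\mathcal F_0$-measurable unit vector. Put $\varrho=(2\alpha n)^{-1/3}$, so that $\mu=1/(n\varrho)=2\alpha\varrho^2$. Define

$$\Omega_k=H_k^{1/2}/\varrho,\qquad E_k=\|e_k\|^2,\qquad\Psi_k=e_k^\top\varphi(\Omega_k)e_k.$$

Then $e_{k+1}=(I-\mu\Omega_k^2/2)e_k$. When $\|H_k\|\le5$,

$$E_{k+1}\le E_k-\tfrac\mu2e_k^\top\Omega_k^2e_k.\tag{21}$$

We have $P_j(\Omega_k)=j\varrho^2(H_k+j^2\varrho^2I)^{-1}$. Apply (5) with $b=j\varrho$ and $z=e_{k+1}$. Since $k\le T\ll n$, estimate (6) lets us replace $\frac n{n-k}S_k$ by $H_k$ in the mean term. Summing over $j$ gives, w.o.p.,

$$\Psi_{k+1}=e_{k+1}^\top(\varphi+\mu\mathcal L\varphi)(\Omega_k)\,e_{k+1}+\mu E_k(\zeta_k+o(1))$$

for a noise sequence $(\zeta_k)$. Uniformly for $\mu\omega^2\le2$,

$$(1-\mu\omega^2/2)^2(\varphi+\mu\mathcal L\varphi)=\varphi+\mu(\mathcal L\varphi-\omega^2\varphi)+O(\mu^2).$$

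By (20), for large $n$,

$$\Psi_{k+1}=(1-\Lambda\mu)\Psi_k+\mu E_k(\zeta_k+r_k),\qquad|r_k|\le2\kappa/3.\tag{22}$$

*Step 3: comparison from both sides.* Put $W_k^\pm=\Psi_k\pm\kappa E_k$ and $\rho_\pm=1-(\Lambda\mp\eta)\mu$. By (20) and the choice of $\kappa$, for every $\omega\ge0$,

$$\eta\varphi+\tfrac\kappa2\omega^2-2\kappa-\tfrac23\kappa\ge\eta\psi+\tfrac\kappa2\omega^2-3\kappa\ge\kappa.$$

Together with (21), (22) and $\Lambda+\eta\le2$, this yields

$$\pm(W_{k+1}^\pm-\rho_\pm W_k^\pm)\le-\mu E_k(\kappa\mp\zeta_k).$$

Divide by $\rho_\pm^{k+1}$ and sum. With $w_k=\rho_\pm^{-k-1}E_k$,

$$\pm(\rho_\pm^{-T}W_T^\pm-W_0^\pm)\le-\mu\sum_{k<T}w_k(\kappa\mp\zeta_k).\tag{23}$$

By (21), $w_{k+1}\le(1+3\mu)w_k$. Split each level set $\{k<T:w_k>s\}$ into maximal intervals. Their number, integrated over $s>0$, is $w_0+\sum_{k<T-1}(w_{k+1}-w_k)_+$. Applying (9) to each interval, with $\kappa/2$ in place of $\eta$, gives

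$$\sum_{k<T}w_k(\kappa\mp\zeta_k)\ge\frac\kappa2\sum_{k<T}w_k-\Big(w_0+3\mu\sum_{k<T}w_k\Big)\ln^2n\ge-w_0\ln^2n.$$

Thus the right side of (23) is at most $o(1)$. Consequently, w.o.p.,

$$W_T^+\le\rho_+^T(W_0^++o(1)),\qquad W_T^-\ge\rho_-^T(W_0^--o(1)).\tag{24}$$

We have $W_k^+\ge\frac23\kappa E_k$ and $W_k^\pm\le CE_k$. Applying the first inequality in (24) to the $n$ basis vectors gives $\|\Gamma_T\|^2\le Cn\rho_+^T$.

For the second inequality, take $e_0$ to be a lowest eigenvector of $H_0$. Testing $H_0$ on a unit normal to $n-1$ of its regressors shows that $\lambda_{\min}(H_0)\le\ln^2n/n$ w.o.p. The corresponding $\omega$ is at most $3$, so $W_0^-\ge2\kappa$. Hence $\|\Gamma_T\|^2\ge c\rho_-^T$.

Since $\mu T\gg\ln n$ and $\eta$ is arbitrary, the first limit in (19) follows. Finally, the law of $\Gamma_T$ is invariant under orthogonal conjugation. So a deterministic unit vector satisfies $\|\Gamma_Te_0\|\ge\|\Gamma_T\|/n$ with probability $1-o(1)$, which gives the second limit. ∎

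## VI. Example: learning from streaming data

We return to the sliding-window example of [1], under Assumption 1. Let $\ln n\ll\ln(1/\epsilon)\ll n^{1/3}$, so that all our results apply, and allow one evaluation per sample. The table gives the number of samples needed to reduce an error of order one to $\epsilon$. Its entries come from the results above, not from simulation.

| Method | Samples |
|---|---|
| Any algorithm restricted to the initial cost | $\Omega(n)$ |
| Gradient descent with fixed $\alpha\le1/5$ | $(1+o(1))\dfrac2\Lambda\Big(\dfrac{n^2}{2\alpha}\Big)^{1/3}\ln(1/\epsilon)$ |
| Heavy ball with fixed $\alpha\le1/5$ and $\beta=1-K/\sqrt n$ | $O(\sqrt n\,\ln(1/\epsilon))$ |
| Best algorithm under Assumption 2 | $(2+o(1))\sqrt{n\ln(1/\epsilon)}$ |

Algorithm 2 of [1] makes two evaluations per sample. By Theorem V.1, no change to its prediction rule that keeps this budget can settle in fewer than $(\sqrt2-o(1))\sqrt{n\ln(1/\epsilon)}$ samples.

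That algorithm also switches its prediction off below a gradient threshold. Once its error is below one fifth of the threshold, it coincides with gradient descent for as long as $\|H_k\|\le5$, provided $\alpha\le1/5$.

The operator-norm bounds in (15) and (19) cover initial errors that depend on the data, such as the error left by a jump. The lower bound in Theorem IV.1 needs the uninformed start in Assumption 2. An algorithm that has already recorded the whole window can solve the system directly.

## VII. Conclusion

For noiseless Gaussian least squares on a square sliding window, we found the optimal first-order settling time from an uninformed start, including its leading constant. Gradient descent on the moving cost is polynomially faster than any method on the frozen cost, but polynomially slower than the optimum. Momentum tuned to the motion of the window closes the gap up to a factor $O(\sqrt{\ln(1/\epsilon)})$.

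These results are asymptotic and hold in the stated accuracy ranges. They do not give numerical guarantees at $n=50$, and we have not determined the rates of the Nesterov variants tested in [1]. It remains open whether $O(n)$ memory can attain (14), and how label noise changes these rates.

## References

[1] M. Rostami, H. Moradian, and S. S. Kia, "First-order dynamic optimization for streaming convex costs," arXiv:2310.07925, 2023.

[2] M. Rostami and S. S. Kia, "Time-varying convex optimization with O(n) computational complexity," arXiv:2410.15009, 2024.

[3] E. Dall'Anese, A. Simonetto, S. Becker, and L. Madden, "Optimization and learning with information streams: Time-varying algorithms and applications," *IEEE Signal Processing Magazine*, 2020.

[4] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, 1988.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

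[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842, 2026.

[7] O. Shamir, "A simple complexity lower bound for solving Ax = b," arXiv:2609.10874, 2026.

[8] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[9] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[10] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[11] C. Cacciapuoti, A. Maltsev, and B. Schlein, "Local Marchenko–Pastur law at the hard edge of sample covariance matrices," *J. Math. Phys.*, 2013.

[12] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, 2009.

[13] R. Allez and J.-P. Bouchaud, "Eigenvector dynamics under free addition," *Random Matrices: Theory Appl.*, 2014.

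[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[17] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[20] J. Lőrinczi and J. Małecki, "Spectral properties of the massless relativistic harmonic oscillator," *J. Differential Equations*, 2012.
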